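# Online Search with Predictions over Inventory Networks: Pareto-optimal Algorithms for Every Market and Every Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the online trading of divisible goods through many capacitated inventories, such as a fleet of batteries. Requests to buy, sell, transfer or convert goods come from an arbitrary catalogue, and each request can be routed in several ways. Pareto-optimal trade-offs between consistency and robustness are known for only a few trading problems, each through its own construction. We give one algorithm that is Pareto-optimal for every catalogue and every prediction.

The algorithm rests on an exact description of the states from which a worst-case guarantee can still be met. When inventories may be finely subdivided, some online algorithm can meet the guarantee if and only if a memoryless threshold rule can. This happens exactly when the trader's cash covers an explicit reserve. The best consistency for a given robustness is therefore the value of a convex program.

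The same theorem gives optimal competitive ratios for storage fleets in energy markets. For example, the ratio for selling renewable energy through $L$ stages of storage is exactly $1+L(1+\ln\theta)$, where $\theta$ is the price fluctuation ratio.

## 1 Introduction

A storage operator in an electricity market must trade before future prices are known. The basic model of this task is online search, where a fixed quantity is traded at prices in $[p_{\min},p_{\max}]$. Write $\theta=p_{\max}/p_{\min}$. Threshold algorithms attain the optimal competitive ratios for one-way trading [8] and $k$-search [16]. They also do so for a single battery that serves online demand [13, 21].

A learning-augmented algorithm [17] also receives an untrusted prediction. Its *consistency* is its guarantee when the prediction is accurate, and its *robustness* is its guarantee in all cases. Sun et al. [20] found the Pareto-optimal trade-off for one-way trading. Lee, Sun, Hajiesmaili and Lui [14], whose work is our starting point, found it for $k$-max and $k$-min search. They extended their algorithm to one inventory with online demand, and left the analysis of conversion losses and usage costs open. Exact results are also known for single-leg revenue management [2], two-stage matching [10], and error-dependent guarantees in one-way trading [7]. For online matching with advice, the known bounds do not meet [4, 15].

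Problems with many inventories are only partly understood even without predictions. When goods are only sold, primal-dual pricing is known to be optimal for particular families of problems [6, 9, 18, 19]. When they are both bought and sold, the closest work is that of Azar, Buchbinder, Levin and Vardi [1]. They determine the competitive ratio of bundle trading up to a constant factor.

Each of these results pairs an algorithm with a hard instance built for one problem or family. This leaves two general questions. Are thresholds still optimal when goods flow both into and out of many inventories? Is there a single method that makes the best use of a prediction in all such problems? We answer both affirmatively.

### 1.1 Contributions

**An exact characterization of robustness.** We consider any catalogue of linear activities, including bundles, transfers, losses and production. To each history and stock vector we attach a *reserve*, computed from functions of one variable. If the trader's cash covers the reserve, a threshold rule meets the guarantee on every continuation (Lemma 2.3). Otherwise every online algorithm fails once the inventories are split finely enough, even with randomization and memory (Theorem 3.1).

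**Pareto-optimal algorithms for every prediction.** A prediction may be a forecast, a family of scenarios, a predicted extreme price, or advice revealed over time. Theorem 3.4 determines exactly which payoffs on the predicted instances are compatible with a given robustness, and gives an algorithm that attains them.

**Applications in energy markets.** We derive the optimal competitive ratios of three problems for storage fleets: multi-stage selling, procurement with the losses and usage costs of [14], and arbitrage. For procurement the ratio is linear in $\theta$, whereas it is $\Theta(\sqrt\theta)$ for one lossless battery [21].

**Scope and earlier ideas.** Goods are divisible, which is the regime $k\to\infty$ of [14]. Our algorithms work on every fleet. The lower bound uses many small inventories and arbitrary routing restrictions, so a particular small fleet may admit better guarantees.

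The upper bound is a primal-dual argument [3] that charges the benchmark for upward moves of a dual price, as in [1]. Optimizing a plan for the prediction and abandoning it when the prediction fails follows [2]. The lower bound hides the benchmark's choice in a large menu, as in [11]. It also uses Doob's upcrossing counts and a drift penalty familiar from constrained hedging [5]. Minimax arguments were recently used to design online algorithms in [12].

## 2 Problem Statement

### 2.1 Online search over inventory networks

A *market* has finitely many inventory types and the following trading opportunities. Each payoff has one version for the trader and a starred version for the offline benchmark.

- An **activity** has payoffs $(v,v^*)$ and a list $(j_1,a_1),\dots,(j_d,a_d)$ of types and nonzero reals. It is *placed* by choosing distinct inventories $i_\ell$ of types $j_\ell$. Running it at intensity $y\ge0$ pays $vy$ and withdraws $a_\ell y$ from $i_\ell$. A negative $a_\ell$ is a deposit.
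- A **quote** is an offer to sell or to buy any amount, for inventories of one type $j$, at prices $p\in[0,U_j]$ and $p^*\in[0,U_j^*]$. We write it like an activity with $d=1$ and $(v,v^*)=(ap,ap^*)$, where $a=1$ for selling and $a=-1$ for buying.
- In every slot, stock can be discarded for free or bought from a **backstop** at price $U_j>0$, or $U_j^*\ge0$ for the benchmark. These two options play the role of the price bounds in online search.

The sets of activities and quotes may be infinite.

A *fleet* $F$ is a finite set of inventories in which every type occurs. Inventory $i$ has capacity $B_i$ and starts empty or full. We index quantities of a type also by its inventories, as in $U_i$.

An *instance* $\mathcal I$ is a finite sequence of slots. A slot contains either a quote, addressed to a set of inventories of its type, or a *request*. A request has a volume $q\ge0$ and a finite menu of placed activities, whose intensities may sum to at most $q$. A request of volume zero is an *idle* slot. After each slot, the stocks must satisfy $s_i\in[0,B_i]$.

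Let $\pi_t(\Delta)$ be the trader's best payoff in slot $t$ if the stocks change by $\Delta$. This function is finite and concave, so a *plan* is simply a sequence of stock vectors. For a request and a vector $m\in\prod_i[0,U_i]$,

$$\sigma_t(m):=\sup_\Delta\{\pi_t(\Delta)+m\cdot\Delta\}=q\max_{\text{menu}}\Big(v-\sum\nolimits_\ell a_\ell m_{i_\ell}\Big)^+.\tag{1}$$

For a quote, $\sigma_t(m)=0$ if $v-am_i\le0$ for every addressed $i$. Outside the box, $\sigma_t=\infty$. Define $\pi_t^*$ and $\sigma_t^*$ in the same way from the starred payoffs.

Let $\mathrm{OPT}^*(\mathcal I)$ be the benchmark's optimal payoff. An online algorithm is **robust with allowance $b$** if

$$\mathbb E\,\mathrm{ALG}(\mathcal I)\ge \mathrm{OPT}^*(\mathcal I)-b\qquad\text{for every }\mathcal I.\tag{2}$$

If the starred payoffs are the trader's payoffs divided by $\gamma$, this is $\gamma$-competitiveness.

Both search problems of [14] use one full unit inventory and selling quotes:

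- For max-search, take $v=p-p_{\min}$, $v^*=v/\gamma$ and $b=(1-1/\gamma)p_{\min}$.
- For min-search, the stock is the unmet demand. Take $v=p_{\max}-p$, $v^*=\gamma v$ and $b=(\gamma-1)p_{\max}$.

Two variations leave all our results unchanged. Menus may be restricted to placements of a single activity. A request may also charge the benchmark a fee for unused volume. The upper bound does not rely on the fee, and our hard instances use single-activity requests that the benchmark serves in full.

**Splitting.** The fleet $F^n$ replaces each inventory $i$ by $n$ *pieces* of capacity $B_i/n$. The instance $\mathcal I^n$ has the same volumes as $\mathcal I$, and lets any piece of $i$ stand in for $i$.

A plan for $\mathcal I^n$ aggregates to a plan for $\mathcal I$ with no smaller payoff. Conversely, a plan for $\mathcal I$ can be spread over the pieces without loss, provided that in each slot the pieces of one inventory move in the same direction. If they rise, route all withdrawals through one piece and divide the deposits in the required proportions. The case where they fall is symmetric. Thus a plan can be spread evenly, or *stacked* so that the pieces fill in any prescribed order. In particular, splitting does not change offline optima.

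### 2.2 Worst-case optimized algorithms

The algorithm is built from *price maps*: for each type, nondecreasing functions $f\le g$ from $[0,U]$ to $[0,U^*]$. Informally, when the trader values a stored unit at $m$, the benchmark is credited $f(m)$ for withdrawing a unit and charged $g(m)$ for depositing one.

For $\lambda\in[0,f(U)]$, define

$$\mathrm{ask}(\lambda)=\inf\{m:f(m)>\lambda\},\qquad \mathrm{bid}(\lambda)=\sup\{m:g(m)<\lambda\},$$

with $\inf\emptyset=U$ and $\sup\emptyset=0$. Both are nondecreasing, $\mathrm{ask}$ is right-continuous, $\mathrm{bid}$ is left-continuous, and $\mathrm{bid}\le\mathrm{ask}$. Put

$$\kappa=\frac1{\mathrm{ask}-\mathrm{bid}}\in[1/U,\infty],\qquad S(\lambda)=\int_\lambda^{f(U)}\kappa,$$

with $S=0$ above $f(U)$. Finally, let $e_j(a,m)$ equal $af_j(m)$ if $a>0$, and $ag_j(m)$ if $a<0$.

**Definition 2.1.** Price maps are *admissible* if the following hold.

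- **(A1)** For every activity and all $m_\ell\in[0,U_{j_\ell}]$,
$$v^*-\sum\nolimits_\ell e_{j_\ell}(a_\ell,m_\ell)\le\Big(v-\sum\nolimits_\ell a_\ell m_\ell\Big)^+.$$
- **(A2)** The same inequality holds for every quote and every $m$ with $v-am\le0$. For monotone maps, this means $f(p)\ge p^*$ for selling quotes and $g(p)\le p^*$ for buying quotes.
- **(A3)** $S(g(0))\le1$ for every type.

**Design of threshold values.** For a fill level $u=s/B\in[0,1]$, let

$$\lambda(u)=\min\{\lambda\ge0:S(\lambda)\le u\},\qquad \bar u=S(\lambda(1)).$$

The minimum exists because $S$ is right-continuous. On $[0,\bar u]$, the function $\lambda(\cdot)$ is the continuous inverse of $S$. On $[\bar u,1]$ it is constant. We have $\lambda(0)=f(U)$ and

$$f(0)\le\lambda(1)\le g(0).$$

The first inequality holds because $\kappa=\infty$ below $f(0)$, and the second is (A3).

For $u<\bar u$, the selling and buying thresholds are

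$$\phi(u)=\mathrm{ask}(\lambda(u)),\qquad\psi(u)=\mathrm{bid}(\lambda(u)).$$

Both are zero for $u\ge\bar u$. They are nonincreasing, and $\psi\le\phi$.

Let $C(u)=\int_u^1\psi$ be the cost of refilling at the buying threshold. Let $G(u,u')$ equal $\int_{u'}^u\phi$ if $u'\le u$, and $-\int_u^{u'}\psi$ otherwise. Substituting $u=S(\lambda)$ gives $\int_{u'}^u(\phi-\psi)=\lambda(u')-\lambda(u)$, and hence

$$G(u,u')=\big(\lambda(u')-\lambda(u)\big)^++C(u')-C(u).\tag{3}$$

> **Algorithm 1 (threshold rule).** Let $s$ be the current stocks and $u$ the fill levels.
> 1. On a request, choose new stocks $s'$ that maximize $\pi_t(s'-s)-\sum_iB_iG_i(u_i,u_i')$.
> 2. On a selling quote, lower each addressed inventory with $\lambda(u)<p^*$ to level $S(p^*)$.
> 3. On a buying quote, raise each addressed inventory with $\lambda(u)>p^*$ to level $S(p^*)$.

A *state* $(\mathcal H,s,c)$ consists of the slots seen so far, the stocks, and the *cash* $c$, which is the payoff so far plus $b$.

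Let $W_{\mathcal H}(w)$ be the maximum of $P^*+w\cdot s^*$ over benchmark plans for $\mathcal H$, where $P^*$ is the plan's payoff and $s^*$ is its final stock. Since $0\le s_i^*\le B_i$,

$$W_{\mathcal H}(w')\le W_{\mathcal H}(w)+\sum\nolimits_iB_i(w_i'-w_i)^+.\tag{4}$$

**Definition 2.2.** The *reserve* of admissible maps is

$$R(\mathcal H,s)=W_{\mathcal H}\big((\lambda_i(u_i))_i\big)+\sum\nolimits_iB_iC_i(u_i).$$

A state is **certified** if $c\ge R(\mathcal H,s)$ for some admissible maps.

**Lemma 2.3.** *With admissible maps, the payoff of Algorithm 1 in each slot is at least the increase of the reserve.*

The proof is in Appendix A. Since $R(\mathcal H,s)\ge W_{\mathcal H}(0)=\mathrm{OPT}^*(\mathcal H)$, Algorithm 1 meets (2) on every continuation of a certified state.

For example, in max-search take $f(m)=m/\gamma$ and $g\equiv U^*=U/\gamma$, where $U=p_{\max}-p_{\min}$. If $\bar p$ is the highest price so far, the condition $c\ge R$ reads

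$$\text{revenue}+u\,p_{\min}\ \ge\ \tfrac1\gamma\max\big\{\bar p,\ p_{\min}+(p_{\max}-p_{\min})e^{-\gamma u}\big\}.$$

The two terms correspond to the two robust segments of the thresholds in [14].

### 2.3 Learning-augmented algorithms

**Prediction model.** We identify a prediction with the set $\mathcal S$ of instances on which it counts as accurate. A forecast is a single instance. A predicted maximum price is the set of instances with that maximum. Slots may also carry side information, which covers advice revealed over time.

A consistency requirement assigns a target payoff $\tau(\mathcal I)$ to each $\mathcal I\in\mathcal S$. For revenue maximization, $\eta$-consistency is the target $\mathrm{OPT}(\mathcal I)/\eta$. Targets that depend on the distance from a forecast express smoothness requirements. We ask which targets a robust algorithm can meet.

## 3 Pareto-optimal Algorithms with Predictions

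We first prove that certification is necessary for robustness. We then optimize over the certified states.

### 3.1 Lower bound

**Theorem 3.1.** *Suppose $(\mathcal H,s,c)$ is not certified. Then there is $\xi>0$ with the following property. For every large $n$, there is a finitely supported random continuation $\mathcal J$ of $\mathcal H^n$ such that*

$$\mathbb E\big[\mathrm{OPT}^*(\mathcal H^n\mathcal J)-(\text{online payoff during }\mathcal J)\big]\ge c+\xi$$

*for every randomized online algorithm whose expected aggregate stocks after $\mathcal H^n$ are within $\xi$ of $s$ in each coordinate.*

The proof expresses certification as a system of linear inequalities. It then turns a proof of infeasibility into an instance. The building block is a search problem for one unit inventory.

A *test* consists of a finite filtered probability space, adapted prices $m_0,\dots,m_T\in[0,U]$, and random holdings $h_0,\dots,h_T\in\{0,1\}$. The holdings may depend on the future. Time $t\ge1$ is a *sale* if $h_t<h_{t-1}$ and a *purchase* if $h_t>h_{t-1}$. The upward drift of the test is

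$$D=\sum_{t<T}\mathbb E\big(\mathbb E[m_{t+1}\mid\mathcal F_t]-m_t\big)^+.$$

Consider an online trader with levels $u_t\in[0,1]$. Suppose that $u_0$, and any information the trader has beyond the filtration, are independent of the test. Summation by parts gives

$$\mathbb E\sum_{t=1}^Tm_t(u_{t-1}-u_t)=\mathbb E\Big[m_0u_0+\sum_{t<T}u_t(m_{t+1}-m_t)-m_Tu_T\Big]\le\mathbb Eu_0\,\mathbb Em_0+D.\tag{5}$$

The *value* of the test compares this bound with the profit of a benchmark that can buy its initial holding at price $w$:

$$\Gamma(f,g,w,u)=\mathbb E\Big[\sum_{\text{sales}}f(m_t)-\sum_{\text{purchases}}g(m_t)-wh_0\Big]-u\,\mathbb Em_0-D.$$

Let $V(f,g,w,u)$ be the supremum of $\Gamma$ over all tests.

**Lemma 3.2.** *Let $f,g:[0,U]\to[0,U^*]$ be nondecreasing, $w\in[0,U^*]$ and $u\in[0,1]$. If $f\le g$ and (A3) holds, then*

$$V(f,g,w,u)=(\lambda(u)-w)^++C(u).$$

*Otherwise $V=\infty$.*

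Appendix B proves this by counting the upcrossings of a random walk.

Now treat the numbers $w_i\in[0,U_i^*]$ and $f_j(m),g_j(m)\in[0,U_j^*]$ as unknowns, with no monotonicity imposed. For every benchmark plan for $\mathcal H$ and every choice of one test per inventory, impose

$$P^*+w\cdot s^*+\sum\nolimits_iB_i\Gamma_i(f_i,g_i,w_i,u_i)\le c.\tag{T}$$

**Lemma 3.3.** *A state is certified if and only if the system (A1), (A2), (T) has a solution.*

*Proof.* The inequalities (T) say that $W_{\mathcal H}(w)+\sum_iB_iV(f_i,g_i,w_i,u_i)\le c$. For a certified state, take its maps and $w_i=\lambda_i(u_i)$, and apply Lemma 3.2.

Conversely, given a solution, replace $f(m)$ by $\inf_{m'\ge m}f(m')$ and $g(m)$ by $\sup_{m'\le m}g(m')$. Raising an $m_\ell$ with $a_\ell>0$, or lowering one with $a_\ell<0$, decreases $v-\sum a_\ell m_\ell$. Hence (A1) and (A2) are preserved. Test values can only decrease, so (T) is preserved as well.

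The new maps are nondecreasing and have finite $V$. By Lemma 3.2 they are admissible, and (4) gives $R(\mathcal H,s)\le c$. ∎

**Proof of Theorem 3.1.**

*Step 1: multipliers.* The system of Lemma 3.3 is infeasible. Each inequality is affine in finitely many unknowns, and the unknowns range over a compact product of intervals. Hence some finite subsystem is infeasible. By the minimax theorem, a nonnegative combination of its inequalities is violated at every point of the product, by a fixed positive margin.

We may assume that the inequalities (T) have positive total weight, since a small multiple of one can be added. Normalize this weight to one.

A mixture of benchmark plans is a plan with at least the average payoff. A mixture of tests is a test: reveal the chosen component at time $0$, and pad all components to a common length $T\ge1$. We therefore obtain:

- one benchmark plan $(P^*,s^*)$;
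- one test for each inventory $i$;
- finitely many *orders* $r$, each an activity or quote together with a price vector $m_r$ and a weight $z_r>0$.

Write $\beta_r=(v_r-\sum_\ell a_{r\ell}m_{r\ell})^+$. This is zero for quotes.

For a type $j$ and a price $m$, let $X^+_{jm}$ and $X^-_{jm}$ be the expected numbers of sales and purchases at price $m$, summed over the tests of type $j$ with weights $B_i$. Let $Y^+_{jm}$ and $Y^-_{jm}$ be the sums of $z_r|a_{r\ell}|$ over the positions $(r,\ell)$ of type $j$ and price $m$ with $a_{r\ell}>0$ and $a_{r\ell}<0$, respectively.

In the combination, the coefficients of $f_j(m)$, $g_j(m)$ and $w_i$ are

$$X^+_{jm}-Y^+_{jm},\qquad Y^-_{jm}-X^-_{jm},\qquad s_i^*-B_i\mathbb Eh_{i,0}.$$

The minimum of these linear terms over the product of intervals is $-\Pi$, where

$$\Pi=\sum_{j,m}U_j^*\Big[(Y^+_{jm}-X^+_{jm})^++(X^-_{jm}-Y^-_{jm})^+\Big]+\sum_iU_i^*\big(B_i\mathbb Eh_{i,0}-s_i^*\big)^+.$$

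So for some $\xi_0>0$,

$$\Big[P^*+\sum_rz_rv_r^*-\Pi\Big]-\Big[\sum_rz_r\beta_r+\sum_i\big(s_i\mathbb Em_{i,0}+B_iD_i\big)\Big]\ge c+\xi_0.\tag{6}$$

We build an instance on which the benchmark nearly earns the first bracket, while an online algorithm earns little more than the second. Constants in $O(\cdot)$ depend only on the objects chosen so far.

*Step 2: the instance.* Fix large integers $K$ and $n$. For each position $(r,\ell)$, set aside one *spare* piece of the right type, and give it the constant price $m_{r\ell}$.

Every other piece of inventory $i$ receives an independent copy of test $i$ and an independent delay $\delta$, uniform on $\{0,\dots,K-1\}$. Its price in round $k$ is $m_{k-\delta}$, with the index clipped to $[0,T]$. These prices are only used to construct the menus.

The continuation $\mathcal J$ has rounds $k=1,\dots,K+T$. Each round begins and ends with an idle slot, and contains one slot for each order $r$:

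- If $r$ is an activity, the slot is a request of volume $z_r/K$. Its menu consists of all placements on pieces whose current prices are $m_r$.
- If $r$ is a quote, it is addressed to all pieces of its type whose current price is $m_r$.

*Step 3: the online payoff.* Apply (1) in each slot, with $m$ equal to the vector of current prices. The algorithm earns at most $z_r\beta_r/K$, plus the value at current prices of the net stock it gives up.

For each piece, the sum of the latter terms is bounded by (5), after conditioning on the delays and on the other tests. Spare pieces contribute $O(1/n)$. Hence the expected payoff during $\mathcal J$ is at most

$$\sum_rz_r\beta_r+\sum_i\big(s_i\mathbb Em_{i,0}+B_iD_i\big)+\xi\sum_iU_i+O(1/K+1/n).$$

*Step 4: the benchmark.* On $\mathcal H^n$, the benchmark follows the plan $(P^*,s^*)$, stacked so that the pieces with $h_0=1$ fill first. In the first idle slot, it fills the rest of those pieces from the backstop and empties all others. From then on, it ends every round with each non-spare piece full or empty, as that piece's holdings prescribe.

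It runs every order at total intensity $z_r/K$ in every round, as follows.

- A withdrawing position $(r,\ell)$ needs $a_{r\ell}z_r/K$ units. Assign to it, one at a time, unassigned pieces of the right type and price that have a sale in this round. Stop when the need is met or no such piece remains. Buy any shortfall from the backstop through the position's spare piece.
- A depositing position is assigned pieces that have a purchase, in the same way. Any overflow goes to its spare piece and is discarded.

Different positions use disjoint pieces. The product of their flow distributions is therefore a mixture of placements on the menu. In the last idle slot of the round, the benchmark completes all remaining sales by discarding, and all remaining purchases from the backstop.

Let $\hat X^\pm_{jm}$ be the total capacity of the pieces of type $j$ that have a sale or a purchase at price $m$ in a given round. Each position uses at most one of its assigned pieces only partly. So the amount bought from the backstop for the pair $(j,m)$ is at most

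$$(Y^+_{jm}/K-\hat X^+_{jm})^++(\hat X^-_{jm}-Y^-_{jm}/K)^++O(1/n).$$

In rounds $T\le k\le K$, a piece is at each test time $1,\dots,T$ with probability $1/K$. Thus $\hat X^\pm_{jm}$ has mean $X^\pm_{jm}/K+O(1/n)$ and variance $O(1/n)$. Each of the at most $2T$ other rounds costs $O(1/K+1/n)$ in expectation. Similarly, the pieces of $i$ with $h_0=1$ have total capacity $B_i\mathbb Eh_{i,0}$, up to an expected error of $O(n^{-1/2})$. Therefore

$$\mathbb E\,\mathrm{OPT}^*(\mathcal H^n\mathcal J)\ge P^*+\sum_rz_rv_r^*-\Pi-O\big(1/K+K/\sqrt n\big).$$

Set $\xi=\xi_0/(2+\sum_iU_i)$. Choose $K$ and then $n$ so large that the $O(\cdot)$ terms of Steps 3 and 4 total at most $\xi$. The theorem now follows from (6). ∎

### 3.2 Pareto-optimal algorithm

Given a prediction $\mathcal S$, consider all prefixes $\mathcal H$ of its instances, including the empty prefix. Assign a stock vector $s(\mathcal H)$ to each, with the initial stocks at the empty prefix. Let $P(\mathcal H)$ be the resulting payoff along $\mathcal H$, which is a concave function of these vectors. We require

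$$\begin{aligned}&\big(\mathcal H,\ s(\mathcal H),\ P(\mathcal H)+b\big)\text{ is certified}&&\text{for every prefix }\mathcal H,\\&P(\mathcal I)\ge\tau(\mathcal I)&&\text{for every }\mathcal I\in\mathcal S.\end{aligned}\tag{7}$$

> **Algorithm 2 (learning-augmented trading).**
> 1. Solve (7).
> 2. While the input so far is a prefix $\mathcal H$ of a predicted instance, move to $s(\mathcal H)$.
> 3. From the first slot at which this fails, run Algorithm 1 with the maps that certify the last predicted prefix.

**Theorem 3.4.** *For every market, fleet $F$, allowance $b$, prediction $\mathcal S$ and targets $\tau$, the following are equivalent.*

1. *For every $n$, some randomized online algorithm on $F^n$ is robust with allowance $b$ and earns at least $\tau(\mathcal I)$ in expectation on $\mathcal I^n$ for all $\mathcal I\in\mathcal S$.*
2. *Program (7) is feasible.*

*When they hold, the deterministic Algorithm 2 has both guarantees on $F$, and on every $F^n$ when its plan is spread evenly.*

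*Proof.* Suppose (7) is feasible. Algorithm 2 meets the targets by construction, and it is robust by Lemma 2.3. Spreading the plan evenly over $F^n$ changes neither the payoffs nor the reserves.

Conversely, let $s^n(\mathcal H)$ be the expected aggregate stocks of the $n$-th algorithm after $\mathcal H^n$. Let $P^n$ denote the payoffs of this assignment. By aggregation and Jensen's inequality, $\mathbb E\,\mathrm{ALG}(\mathcal H^n)\le P^n(\mathcal H)$.

By Tychonoff's theorem, the sequence $(s^n)$ has a cluster point $s$. On any finite set of prefixes, some subsequence converges to $s$. Payoffs are continuous, so $s$ meets every target.

Suppose the state of $s$ at some prefix $\mathcal H$ is not certified, and take $\xi$ from Theorem 3.1. For arbitrarily large $n$, the vector $s^n(\mathcal H)$ is within $\xi$ of $s(\mathcal H)$ and $P^n(\mathcal H)<P(\mathcal H)+\xi$. For such $n$,

$$\mathbb E\big[\mathrm{OPT}^*(\mathcal H^n\mathcal J)-\mathrm{ALG}(\mathcal H^n\mathcal J)\big]>\big(P(\mathcal H)+b+\xi\big)-\big(P(\mathcal H)+\xi\big)=b.$$

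Some fixed continuation then violates (2), a contradiction. ∎

Theorem 3.4 gives **Pareto-optimality** in the usual sense. Suppose that splitting preserves the allowance and the accuracy of a prediction. This holds for the prediction models of Section 2.3, with $b$ zero or proportional to capacity. If any algorithm is $\eta$-consistent and $\gamma$-robust on all fleets, then it satisfies statement 1, because splitting preserves offline optima. So Algorithm 2 is also $\eta$-consistent and $\gamma$-robust. The comparison holds for each prediction separately.

The next result describes the program. Its proof is in Appendix C.

**Proposition 3.5.** *The feasible set of (7) is compact and convex. Suppose the market and $\mathcal S$ are finite, and let $\varepsilon>0$. Then there is a finite-dimensional convex program that is feasible whenever (7) is. Its solutions meet the same targets, and satisfy (2) against a benchmark that pays an extra $\varepsilon$ per unit moved by activities.*

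Without a prediction, we obtain the optimality of thresholds.

**Corollary 3.6.**

*(a) If allowance $b$ is achievable on every $F^n$, then Algorithm 1 achieves it with suitable admissible maps.*

*(b) Every fleet admits a robust algorithm with some finite allowance if and only if the market has admissible maps.*

*Proof.* Part (a) is Theorem 3.4 with only the empty prefix. In part (b), sufficiency is Lemma 2.3.

If no admissible maps exist, then no state is certified. Apply Theorem 3.1 to an initially empty fleet, the empty history and $c=\sum_iB_iU_i$. Present independent copies of $\mathcal J$ one after another. The benchmark can restart each copy by discarding its stock. Stock that the algorithm carries into a copy gains it at most $c$, since that stock could have been bought from the backstop. So the algorithm falls behind by at least $\xi$ per copy in expectation, and no finite allowance suffices. ∎

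## 4 Applications in Energy Markets

In this section, competitive ratios allow an additive constant that depends on the fleet but not on the horizon. By Corollary 3.6(b), the optimal ratio is the least $\gamma$ for which admissible maps exist. Algorithm 1 attains it, and no randomized algorithm does better. Theorem 3.4 supplies the Pareto-optimal algorithm for each of these problems.

In Sections 4.1 and 4.3, the backstop price is $p_{\max}$ and no unit can earn more than that. Any algorithm can skip backstop units, and all later trades of them, without loss. Those results therefore also hold without a backstop.

### 4.1 Selling renewable energy

Storage units are arranged in $L$ stages. Free renewable supply arrives online, and can be sent to a specified set of units in stage $1$. A transfer request can move a limited volume between specified pairs of units in consecutive stages. A buyer offers a price in $[p_{\min},p_{\max}]$ for a limited volume from specified units in stage $L$.

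For $L=1$, this is a fleet version of the selling problem in [14]. Fixed conversion losses between stages can be removed by measuring stock in deliverable energy.

**Theorem 4.1.** *The optimal competitive ratio is $1+L(1+\ln\theta)$.*

*Proof.* Let $\gamma>1$, $U=p_{\max}$ and $U^*=p_{\max}/\gamma$. Condition (A1) consists of

$$g_1(m)\le m,\qquad g_{j+1}(m')-f_j(m)\le(m'-m)^+,\qquad f_L(m)\ge p/\gamma-(p-m)^+,$$

for all $m,m'$ and all $p\in[p_{\min},p_{\max}]$. Put $Q(\lambda)=(\gamma-1)\max\{\lambda,p_{\min}/\gamma\}$. Then $\int_0^{U^*}d\lambda/Q=(1+\ln\theta)/(\gamma-1)$.

Admissible maps satisfy $m\ge g_1\ge f_1\ge g_2\ge\dots\ge f_L$. Hence $g_j(0)=0$ and $f_j(U)=U^*$ for every $j$. For almost every $\lambda\in(0,U^*)$,

$$\mathrm{bid}_1\ge\lambda,\qquad\mathrm{bid}_{j+1}\ge\mathrm{ask}_j,\qquad\mathrm{ask}_L\le\lambda+Q(\lambda).$$

Thus $\sum_j1/\kappa_j\le Q$, and the Cauchy–Schwarz inequality gives $\sum_j\kappa_j\ge L^2/Q$. Integrating and using (A3) yields $L\ge L^2(1+\ln\theta)/(\gamma-1)$, which is the lower bound.

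For the upper bound, let $F_j$ be the inverse of $\lambda\mapsto\lambda+jQ(\lambda)/L$, clipped to $[0,U^*]$. It is nondecreasing and $1$-Lipschitz. The maps $g_j=F_{j-1}$ and $f_j=F_j$ satisfy (A1) and have $\kappa_j=L/Q$. So (A3) holds at $\gamma=1+L(1+\ln\theta)$. ∎

### 4.2 Procurement with inventory costs

A consumer owns batteries at different locations. A slot may announce a price in $[p_{\min},p_{\max}]$ at which some of the batteries can charge. Alternatively, it brings a demand, a price in the same range, and a set of batteries that can serve the demand. Any demand not served by those batteries is bought at that price. Charging at $p_{\max}$ is always possible.

As in [14], let $\rho_c,\rho_d$ be the charging and discharging efficiencies, and let $\delta$ be the usage cost. We book all these costs when energy is stored. One deliverable unit then costs $\chi(p)=(p+\delta)/(\rho_c\rho_d)+\delta$. Assume $\theta':=p_{\max}/\chi(p_{\min})>1$, since otherwise storage is useless.

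**Theorem 4.2.** *The optimal competitive ratio is the root $\gamma>1$ of $\gamma e^{1-1/\gamma}=\theta'$. In particular, it exceeds $\theta'/e$.*

*Proof.* Let $\gamma>1$, $U=\chi(p_{\max})$ and $U^*=\gamma U$. Charging is a buying quote with prices $(\chi(p),\gamma\chi(p))$. A demand $d$ at price $p$ is a request of volume $d$ with $a=1$ and $v=v^*=p$. It charges the benchmark $(\gamma-1)p$ per unit of unused volume.

The trader's payoff is $\sum_tp_td_t$ minus its cost. The benchmark's payoff is $\sum_tp_td_t$ minus $\gamma$ times its cost. So (2) is $\gamma$-competitiveness.

Conditions (A1) and (A2) say

$$f(m)\ge\min\{m,p_{\max}\},\qquad g(m)\le\gamma\max\{m,\chi(p_{\min})\}.$$

Raising $f$ or lowering $g$ can only increase $S(g(0))$, so we take equality in both. For $\gamma<\theta'$,

$$S(g(0))=\int_{\gamma\chi(p_{\min})}^{p_{\max}}\frac{d\lambda}{\lambda-\lambda/\gamma}=\frac{\ln(\theta'/\gamma)}{1-1/\gamma}.$$

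This is at most one exactly when $\gamma e^{1-1/\gamma}\ge\theta'$. ∎

### 4.3 Arbitrage

Buyers and sellers arrive with limited volumes, prices in $[p_{\min},p_{\max}]$, and sets of compatible batteries. As in [1], profit is compared with that of a benchmark whose purchases cost $1+\varepsilon$ times as much.

**Theorem 4.3.** *If $\theta\ge(1+\varepsilon)e^\varepsilon$, the optimal competitive ratio is $\big(1+\frac1\varepsilon\big)\ln\frac{\theta}{1+\varepsilon}$.*

*Proof.* Let $U=p_{\max}$ and $U^*=(1+\varepsilon)U/\gamma$. On $[p_{\min},p_{\max}]$, condition (A1) forces $f(m)\ge m/\gamma$ and $g(m)\le(1+\varepsilon)m/\gamma$. Therefore

$$S(g(0))\ge\int_{(1+\varepsilon)p_{\min}/\gamma}^{p_{\max}/\gamma}\frac{d\lambda}{\gamma\lambda-\gamma\lambda/(1+\varepsilon)}=\frac1\gamma\Big(1+\frac1\varepsilon\Big)\ln\frac\theta{1+\varepsilon}.$$

Equality holds for

$$f(m)=\min\big\{m/\gamma,\ (m-(1-1/\gamma)p_{\min})^+\big\},\qquad g(m)=(1+\varepsilon)\max\{m,p_{\min}\}/\gamma.$$

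These maps satisfy (A1) whenever $\gamma\ge1+\varepsilon$, because they are then nondecreasing and $1$-Lipschitz. The assumption on $\theta$ ensures that the stated ratio is at least $1+\varepsilon$. ∎

## 5 Conclusion

For divisible goods traded through many inventories, robustness reduces to online search for a single inventory. The states that can be defended are exactly those whose cash covers a reserve, and a threshold rule defends them. Optimizing over these states gives a Pareto-optimal algorithm for every market and prediction. Exact results for fixed small fleets, indivisible goods, and dynamics such as self-discharge and ramping are not covered here, and remain directions for future work.

## Appendix A: Proof of Lemma 2.3

Let $u,u'$ be the fill levels before and after slot $t$. Write $\lambda'=(\lambda_i(u_i'))_i$ and $\Delta=s'-s$. Appending the slot increases $W(\lambda')$ by at most $\sigma_t^*(\lambda')$. By (3) and (4), the reserve therefore increases by at most

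$$\sigma_t^*(\lambda')+\sum\nolimits_iB_iG_i(u_i,u_i').\tag{8}$$

We show that the payoff is at least (8).

**Quotes.** On a selling quote, the algorithm sells only at levels where $\lambda(\cdot)<p^*\le f(p)$. At those levels $\phi\le p$. It ends with $\lambda_i'\ge p^*$ at every addressed inventory.

On a buying quote, it buys only at levels where $\lambda(\cdot)>p^*\ge g(p)\ge\lambda(1)$. At those levels $\psi\ge p$. It ends with $\lambda_i'\le p^*$, and the new level is feasible by (A3).

In both cases, $\sigma_t^*(\lambda')=0$ and the payoff is at least $\sum_iB_iG_i$.

**Requests.** The function $\pi_t$ is finite and concave, and each $G_i(u_i,\cdot)$ is convex. By the optimality conditions, there is a vector $m$ such that $\Delta$ maximizes $\pi_t(\Delta)+m\cdot\Delta$, and each $u_i'$ minimizes $G_i(u_i,x)+m_ix$ over $x\in[0,1]$.

The first property implies $m_i\in[0,U_i]$. The second, compared with $x=u_i$, implies $G_i\le m_i(u_i-u_i')$. Hence

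$$\pi_t(\Delta)=\sigma_t(m)-m\cdot\Delta\ge\sigma_t(m)+\sum\nolimits_iB_iG_i.$$

It remains to show that $\sigma_t^*(\lambda')\le\sigma_t(m)$.

The second property also gives $m_i\ge\psi_i(u_i'+)$ if $u_i'<1$, and $m_i\le\phi_i(u_i'-)$ if $u_i'>0$. By the one-sided continuity of bid and ask,

$$\mathrm{bid}_i(\lambda_i')\le m_i\le\mathrm{ask}_i(\lambda_i').$$

This includes the boundary cases, since the bid is $0$ for $u_i'\ge\bar u_i$ and the ask is $U_i$ for $u_i'=0$.

It follows that $f_i(x)\le\lambda_i'$ for $x<m_i$, and $g_i(x)\ge\lambda_i'$ for $x>m_i$. Also $f_i(0)\le\lambda_i'\le g_i(U_i)$.

Fix a placement on the menu. Apply (A1) at prices that approach $m_{i_\ell}$ from below when $a_\ell>0$, and from above when $a_\ell<0$. Where this is impossible, use the endpoint itself. In the limit,

$$v^*-\sum\nolimits_\ell a_\ell\lambda'_{i_\ell}\le\Big(v-\sum\nolimits_\ell a_\ell m_{i_\ell}\Big)^+.$$

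By (1), $\sigma_t^*(\lambda')\le\sigma_t(m)$. ∎

## Appendix B: Proof of Lemma 3.2

**Upper bound.** Assume $f\le g$ and (A3), and fix a test. Start an online trader at level $u$. At price $m_t$, it sells down to $S(f(m_t))$ if its current $\lambda$ is below $f(m_t)$. It buys up to $S(g(m_t))$ if its current $\lambda$ is above $g(m_t)$. Then $\lambda_t:=\lambda(u_t)$ lies in $[f(m_t),g(m_t)]$ for $t\ge1$.

By (3) and the argument for quotes in Appendix A, the trader earns at least $\sum_t(\lambda_t-\lambda_{t-1})^+-C(u)$. The benchmark's profit is at most

$$-wh_0+\sum_{t\ge1}\lambda_t(h_{t-1}-h_t)\le(\lambda_0-w)^++\sum_{t\ge1}(\lambda_t-\lambda_{t-1})^+.$$

Together with (5), this gives $\Gamma\le(\lambda(u)-w)^++C(u)$.

**Counting upcrossings.** For the rest of the proof, assume $V<\infty$. Trading repeatedly at a constant price shows that $f\le g$. The trivial test shows that $V\ge0$.

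Given a price path, let $y_0=w$, and let $y_t$ be the point of $[f(m_t),g(m_t)]$ nearest to $y_{t-1}$. Set $h_t=1$ exactly when the next change of $y$ after time $t$ exists and is an increase. Then sales occur only when $y_t=f(m_t)$, and purchases only when $y_t=g(m_t)$. The benchmark's profit is

$$\sum_th_{t-1}(y_t-y_{t-1})=\sum_t(y_t-y_{t-1})^+=\int_0^{f(U)}\#\{t:y_{t-1}<\lambda<y_t\}\,d\lambda.$$

Use the grid $\{0,U/N,\dots,U\}$. Let $\mathrm{ask}_N(\lambda)$ be its least point with $f>\lambda$. Let $\mathrm{bid}_N(\lambda)$ be its greatest point with $g<\lambda$, or $0$ if there is none. These converge to $\mathrm{ask}(\lambda)$ and $\mathrm{bid}(\lambda)$ as $N\to\infty$.

Let the price start at a grid point $m_0=m_1=x>0$ and then follow a simple random walk. The walk steps down from $U$ and is absorbed at $0$. It is a supermartingale, so $D=0$. Finite tests are obtained by truncating it, and their expected crossing counts increase to those of the full walk.

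From a point $x'\le\mathrm{ask}_N$, the walk reaches $\mathrm{ask}_N>0$ before $0$ with probability $x'/\mathrm{ask}_N$. So after each upcrossing of $\lambda$, another follows with probability $\mathrm{bid}_N/\mathrm{ask}_N$. For almost every $\lambda$, the expected number of upcrossings is therefore

$$\min\Big\{1,\frac x{\mathrm{ask}_N}\Big\}\Big(1+\frac{\mathrm{bid}_N}{\mathrm{ask}_N-\mathrm{bid}_N}\Big)\quad\text{if }\lambda>w,\qquad\frac{\min\{x,\mathrm{bid}_N\}}{\mathrm{ask}_N-\mathrm{bid}_N}\quad\text{if }\lambda<w.\tag{9}$$

Here and below, $0/0=0\cdot\infty=0$ and $x/0=\infty$.

**Condition (A3).** Consider a cycle that shows price $0$, jumps to $U/N$, runs a truncated walk, and drops to $0$. It adds $U/N$ to the drift. Showing price $0$ puts $y$ below every $\lambda>g(0)$. As the truncation time grows, a cycle's expected profit is thus at least

$$\frac UN\int_{g(0)<\lambda<f(U)}\frac{d\lambda}{\mathrm{ask}_N-\mathrm{bid}_N}-o(1).$$

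Cycles can be repeated and $V<\infty$, so the integral is at most one. Fatou's lemma gives (A3).

**The value.** By (A3), the set where $\mathrm{ask}=\mathrm{bid}>0$ has measure zero. Fix $x\in(0,U]$, start the walks at grid points tending to $x$, and apply Fatou's lemma to (9). This gives

$$V+xu\ge\int_0^{f(U)}\nu_x,\qquad\nu_x(\lambda)=\begin{cases}\min\{1,x/\mathrm{ask}\}\,(1+\kappa\,\mathrm{bid}),&\lambda>w,\\ \kappa\min\{x,\mathrm{bid}\},&\lambda<w.\end{cases}\tag{10}$$

Let $\mu=\lambda(u)$. The bid vanishes below $\lambda(1)$, so $C(u)=\int_0^\mu\kappa\,\mathrm{bid}$.

*Case I: $\mu\le w$.* If $\mathrm{bid}(\mu)=0$, then $C(u)=0\le V$. Otherwise $\mu>g(0)\ge\lambda(1)$, so $S(\mu)=u$. Take $x=\mathrm{bid}(\mu)$. Then $\nu_x=x\kappa$ above $\mu$, and $\nu_x=\kappa\,\mathrm{bid}$ below $\mu$. So (10) gives $V\ge C(u)$.

*Case II: $\mu>w$.* Let $x=\sup_{\lambda<\mu}\mathrm{ask}(\lambda)$.

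If $x=0$, then $C(u)=0$, and $\nu_{x'}=1$ on $(w,\mu)$ for every $x'>0$. Letting $x'\to0$ in (10) gives $V\ge\mu-w$.

If $x>0$, then $S$ is finite just to the left of $\mu$. This follows from (A3) when $\mu>g(0)$, and from $\kappa=1/\mathrm{ask}$ otherwise. By continuity and the minimality of $\mu$, we get $S(\mu)=u$. Now $\nu_x$ equals $x\kappa$ above $\mu$, equals $1+\kappa\,\mathrm{bid}$ on $(w,\mu)$, and equals $\kappa\,\mathrm{bid}$ below $w$. So (10) gives $V\ge\mu-w+C(u)$. ∎

## Appendix C: Proof of Proposition 3.5

The system of Lemma 3.3 is jointly affine in $(f,g,w,s,c)$, and $(f,g,w)$ ranges over a compact convex set. So for each history, the certified pairs $(s,c)$ form a closed convex set, and raising $c$ preserves certification. The payoffs $P(\mathcal H)$ are concave and continuous. This proves the first claim.

For the second claim, choose for each type a finite grid of mesh at most $\varepsilon$ that contains $0$, $U$ and all quoted prices. Let $\mathcal M_\varepsilon$ be the market in which each activity's $v^*$ is lowered by $\varepsilon\sum_\ell|a_\ell|$.

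Given maps that certify a state, round the argument of $f$ down to the grid and the argument of $g$ up to the grid. The resulting step maps satisfy (A2). They also satisfy (A1) in $\mathcal M_\varepsilon$, since rounding changes its right-hand side by at most $\varepsilon\sum_\ell|a_\ell|$. Neither $V$ nor $W_{\mathcal H}$ increases. Hence

$$W_{\mathcal H}(w)+\sum\nolimits_iB_iV(f_i,g_i,w_i,u_i)\le c\tag{11}$$

holds in $\mathcal M_\varepsilon$ for some $w$.

Now take as variables, for each prefix, the stocks, the vector $w$, and the values of nondecreasing step maps. Conditions (A1) and (A2) become finitely many linear inequalities, one for each activity or quote and each product of grid cells.

Constraint (11), with $c=P(\mathcal H)+b$, is convex because $W_{\mathcal H}$ and $V$ are suprema of affine functions. It can be evaluated by linear programming and the formula of Lemma 3.2.

Together with the targets, these constraints form a finite-dimensional convex program that is feasible whenever (7) is. By Lemma 3.3, each of its solutions satisfies (7) in $\mathcal M_\varepsilon$. ∎
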